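# On the Load Bounds for Averaged Optimal Routing: A Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Averaged optimal routing selects one set of routes that minimizes the expected maximum channel load over M traffic matrices. Michael, Tang and Suh stated a deterministic and a probabilistic bound on the loss suffered by a matrix of positive probability. We show that their main result, the deterministic bound, is false as stated for every M ≥ 3, even when all optimal routes are unique. We prove a corrected bound by a single exchange of routes. It gives the original bound whenever the other matrices agree among themselves on their optimal routes, and hence always when M = 2. For arbitrary uncertainty sets it gives the original bound with every shared flow counted. We also prove the probabilistic bound for all M, with each disputed flow counted once per matrix, and show that it can be attained.**

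## I. Introduction

Routes that must serve several traffic matrices cannot usually be optimal for each of them. Michael, Tang and Suh [5] asked how much one matrix can lose when the routes minimize the expected maximum channel load. Their Theorem 1 bounds the loss by the demand of the flows that the matrix shares with others. It exempts the shared flows on which the separately optimal routes agree.

That statement cannot be proved at full strength, because the exemption is invalid in general. Two matrices may agree on a flow, yet a conflict with a third matrix can force that flow to move. We give such an example for every M ≥ 3.

The main contribution of this paper is a short proof of a corrected theorem. The proof changes some routes of the averaged optimum in a way that harms no other matrix. By optimality, the change cannot help the matrix under study, and the bound follows. No information about the structure of the optimum is needed. The original statement is recovered in full for two matrices, and more generally whenever the other matrices have no conflict among themselves. For arbitrary uncertainty sets, we obtain it without the exemption.

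## II. Related Work

Zhang et al. [8] studied routing that minimizes expected cost over several traffic matrices, and Michael et al. [4] applied this approach to on-chip networks. Tradeoffs between average and worst-case performance are treated in [6], [7].

The closest work is [5], and we know of no later proof or correction of its bounds. Its proof of the deterministic bound first builds an auxiliary routing by a priority rule and estimates its load. It then transfers the estimate to the true optimum through two assertions: unshared flows keep their specialized routes, and shared flows with agreeing routes add no load. Section IV shows that both can fail, the first already for two matrices. Our proof needs neither assertion, nor the priority rule.

Several ingredients are borrowed. The rerouting estimate (3) below is the observation on which [5] is built. Our proof of Theorem 2 is the comparison used there, with (3) replacing the appeal to the deterministic bound. The Pareto optimality of a minimizer of a positively weighted sum is classical [2], as is the comparison with separately optimized scenarios [3]. Both steps are carried out directly below.

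## III. Problem Formulation

### A. Specialized Optimal Routing Problem

The network is a directed graph with incidence matrix $A$. A *route* for a flow $f=\langle s,d\rangle$ is a vector $x_f\ge 0$, indexed by links, with $Ax_f=\mathbf 1_d-\mathbf 1_s$. A *routing* assigns a route to each flow.

The traffic matrix $D_j$ gives flow $f$ the demand $D_j(f)\ge0$. Let $F_j$ be its set of flows with positive demand, each assumed to have a route. For a set $T$ of flows, write $D_j(T)=\sum_{f\in T}D_j(f)$. The maximum channel load of $D_j$ under a routing $x$ is

$$W_j(x)=\max_{\ell}\sum_{f\in F_j}D_j(f)\,x_f(\ell).$$

Fix any minimizer $x^j$, defined on $F_j$, and let $W_j^*=W_j(x^j)$. We call these the *specialized optimal routes* of $D_j$.

### B. Combined Optimal Routing Problem

Let $D_1,\dots,D_M$ have probabilities $p_1,\dots,p_M$. Fix any routing $\bar x$ that solves

$$\underset{x}{\text{minimize}}\quad\sum_{j=1}^M p_jW_j(x),\tag{1}$$

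and put $\overline W_j=W_j(\bar x)$. This is the combined problem of [5], whose link rates are $Y_j^f=D_j(f)x_f$. Our bounds concern an index $i$ with $p_i>0$, since a matrix of probability zero has no influence on (1).

We use three sets of flows.

**Shared Flows ($S$) –** The flows that belong to at least two of the sets $F_j$. All other flows are *private*.

**Agreed Flows ($E_{jk}$) –** The flows $f\in F_j\cap F_k$ with $x^j_f=x^k_f$.

**Disputed Flows ($C$) –** The flows $f$ such that $f\in F_j\cap F_k$ and $x_f^j\ne x_f^k$ for some $j,k$.

The sum in [5, Theorem 1] contains only disputed flows of $D_i$, each at most once. That theorem therefore implies

$$\overline W_i\le W_i^*+D_i(C).\tag{2}$$

## IV. Performance Evaluation of Combined Optimal Routes

We may assume that $\bar x$ and all $x^j$ have entries in $[0,1]$. Indeed, cancelling directed cycles turns a route into an entrywise smaller or equal one that is a convex combination of simple paths [1]. Do this by a fixed rule, so that equal routes stay equal. No load increases, so optimality is preserved and $\overline W_i$ is unchanged when $p_i>0$. The hypotheses below are preserved, and the right sides of the bounds can only decrease.

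For any routing $y$ with entries in $[0,1]$,

$$W_j(y)\le W_j^*+D_j\big(\{f\in F_j: y_f\ne x^j_f\}\big).\tag{3}$$

This holds because, on each link, the flows that keep their specialized routes contribute at most $W_j^*$ together, and every other flow contributes at most its demand.

**Theorem 1.** *Suppose that $p_i>0$. Let $K\subseteq\{1,\dots,M\}\setminus\{i\}$ be any set, possibly empty, such that*

*(a) the specialized routings $x^k$, $k\in K$, agree with one another on their common flows, and*

*(b) no matrix indexed by $K$ shares a flow with a matrix indexed outside $K\cup\{i\}$.*

*Then, with $E=\bigcup_{k\in K}E_{ik}$,*

$$\overline W_i\le W_i^*+D_i(S\setminus E).$$

*Proof:* Starting from $\bar x$, give the private flows of $D_i$ their routes in $x^i$, and give all flows of each $D_k$, $k\in K$, their routes in $x^k$. By (a), this defines a routing $y$. No load $W_j$ with $j\ne i$ has increased: it is now minimal if $j\in K$, and unchanged otherwise by (b). Since $\bar x$ solves (1), it follows that $\overline W_i\le W_i(y)$. On $F_i$, the routing $y$ differs from $x^i$ only within $S\setminus E$, so (3) finishes the proof. ∎

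Two choices of $K$ relate this result to [5].

- **$K$ consists of all indices other than $i$.** This is allowed whenever the other matrices agree among themselves, which is automatic for $M=2$. A shared flow of $D_i$ then has the same route in all the other matrices that contain it. Hence $D_i(S\setminus E)$ is exactly the sum in [5, Theorem 1], and we obtain that theorem as stated.
- **$K$ is empty.** This is always allowed and gives $\overline W_i\le W_i^*+D_i(S)$, the original bound with every shared flow counted.

The following example shows that the original statement fails in general.

**Example 1.** Let $M\ge3$. Take nodes $t$, $v_1,\dots,v_M$ and $u_1,\dots,u_{M-1}$, with directed links

$$v_j\to t\quad(j\le M),\qquad u_j\to v_j,\quad u_j\to v_{j+1}\quad(j<M).$$

The route of $f_j=\langle u_j,t\rangle$ is determined by the fraction $z_j\in[0,1]$ sent through $v_{j+1}$. A *background load at $v_j$* is a private flow to $t$ from a new node whose only link leads to $v_j$. Such a flow has just one route. The traffic matrices are as follows.

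| Matrix | Shared demands | Background loads |
|---|---|---|
| $D_1$ | 1 for $f_1$ | 1 at $v_1$ |
| $D_j$, $1<j<M$ | 1 for $f_{j-1}$, 2 for $f_j$ | 2 at $v_{j-1}$, 1 at $v_j$ |
| $D_M$ | 1 for $f_{M-1}$ | 1 at $v_M$ |

All traffic entering a node $v_j$ leaves on $v_j\to t$, so the maximum load occurs on one of the links into $t$. Thus

$$\begin{aligned}
W_1&=2-z_1,\\
W_j&=\max\{3-z_{j-1},\ 3+z_{j-1}-2z_j,\ 2z_j\}\qquad(1<j<M),\\
W_M&=1+z_{M-1}.
\end{aligned}$$

Each specialized optimum is unique. For $D_1$ it is $z_1=1$, with $W_1^*=1$. For $1<j<M$ it is $z_{j-1}=z_j=1$, with $W_j^*=2$, because $W_j\le2$ forces first $z_{j-1}=1$ and then $z_j=1$. For $D_M$ it is $z_{M-1}=0$. The only disputed flow is therefore $f_{M-1}$, and $D_1(C)=0$.

Choose probabilities with $p_{j+1}=3p_j$. Using the middle term of each three-term maximum,

$$\begin{aligned}
\sum_{j}p_j\big(W_j(z)-W_j(0)\big)
&\ge -p_1z_1+\sum_{1<j<M}p_j(z_{j-1}-2z_j)+p_Mz_{M-1}\\
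&\ge\sum_{j<M}(p_{j+1}-2p_j)z_j=\sum_{j<M}p_jz_j.
\end{aligned}$$

So $z=0$ is the unique combined optimum, and

$$\overline W_1=2>1=W_1^*+D_1(C).$$

This contradicts (2), and hence [5, Theorem 1]. Since all optima are unique, no rule for breaking ties can rescue the statement. The failure also occurs for any other positive probabilities $q_j$, because scaling $D_j$ by $p_j/q_j$ preserves all optimal routes.

The example gives three further facts.

- The bound $W_1^*+D_1(S)=2$ is attained, although no flow of $D_1$ is disputed.
- Neither hypothesis of Theorem 1 can be dropped. For $i=1$, the set $K=\{2,\dots,M\}$ violates only (a), and $K=\{2,\dots,M-1\}$ violates only (b). Either would give the false bound $\overline W_1\le1$.
- Private flows need not keep their specialized routes, even with two matrices. Take $M=3$, delete $D_1$, and give $D_2,D_3$ the probabilities $1/4,3/4$. The objective exceeds its value at $z=0$ by at least $(z_1+z_2)/4$. The now private flow $f_1$ thus moves from $z_1=1$ to $z_1=0$.

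We next consider the probabilistic bound, whose proof in [5] invokes the deterministic one. It remains valid for all $M$.

**Theorem 2.** *If $p_i>0$, then*

$$\overline W_i\le W_i^*+\frac1{p_i}\sum_{j\ne i}p_j\,D_j(C\setminus E_{ij}).$$

*Proof:* Let $y$ give each flow its specialized route in some matrix containing it, using $D_i$ whenever possible. Then $W_i(y)=W_i^*$. For $j\ne i$, the routing $y$ differs from $x^j$ on $F_j$ only within $C\setminus E_{ij}$. Using in turn $\overline W_j\ge W_j^*$, the optimality of $\bar x$, and (3),

$$p_i(\overline W_i-W_i^*)\le\sum_jp_j(\overline W_j-W_j^*)\le\sum_jp_j\big(W_j(y)-W_j^*\big)\le\sum_{j\ne i}p_jD_j(C\setminus E_{ij}).\quad∎$$

The wording of [5, Theorem 2] leaves some room for interpretation. As printed, it counts each shared flow of $D_j$ once, unless $D_i$ and $D_j$ both contain it and route it identically. This gives $D_j(S\setminus E_{ij})$. Its proof suggests counting each disputed flow once, which gives $D_j(C)$. Theorem 2 implies both versions. The last two inequalities above also show that (2) always holds on average:

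$$\sum_jp_j\overline W_j\le\sum_jp_j\big(W_j^*+D_j(C)\big).$$

**Example 2.** Theorem 2 can be attained for every $M\ge2$ and all positive probabilities. Keep the nodes $u_1,v_1,v_2,t$ and the matrix $D_1$ of Example 1, and put $\lambda=p_1/(1-p_1)$. For $j\ge2$, let $D_j$ have demand $\lambda$ for $f_1$ and its own background load $\lambda$ at $v_2$. Then $W_1=2-z_1$ and $W_j=\lambda(1+z_1)$, so $f_1$ is disputed and the objective is the constant $3p_1$. At the combined optimum $z_1=0$,

$$\overline W_1=2=W_1^*+\frac1{p_1}\sum_{j\ge2}p_j\lambda.$$

The examples also rule out two stricter readings of the probabilistic bound. Exempting the flows absent from $D_i$ would give zero loss in Example 1. Comparing each flow of $D_j$ only with the first other matrix that contains it would give zero loss in Example 2, when $M\ge3$ and $D_1$ is listed last. In both cases the actual loss is 1.

## V. Numerical Results

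Table I evaluates the bounds exactly for Example 1 with $M=3$ and $p=(1,3,9)/13$. Theorem 1 is applied with $K=\emptyset$ for $i=1,3$, and with $K=\{1,3\}$ for $i=2$.

| $i$ | $W_i^*$ | $\overline W_i$ | Claim of [5, Theorem 1] | Theorem 1 | Theorem 2 |
|---|---|---|---|---|---|
| 1 | 1 | 2 | **1 (violated)** | 2 | 16 |
| 2 | 2 | 3 | 4 | 4 | 5 |
| 3 | 1 | 1 | 2 | 2 | 5/3 |

TABLE I. Loads and bounds for the counterexample with three matrices.

Neither valid bound dominates the other, so it is worth computing both.

## VI. Summary and Future Work

The deterministic bound of [5] is false as stated for three or more matrices. For a matrix of positive probability, one exchange of routes proves it when the other matrices agree among themselves, and proves it in general once all shared flows are counted. The probabilistic bound holds for all $M$ in the form of Theorem 2 and can be attained. Our counterexample uses a directed acyclic network, as the model permits. We have not determined whether the original exemption also fails on bidirectional meshes, the topology used in the simulations of [5].
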